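\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\def\proof{\noindent{\sl Proof.\ \ }}
\def\qed{\hfill$\Box$\par\medskip}
\def\explain{\Rightarrow}
\def\summarize{\mathrm{summarize}}
\def\new{\mathrm{new}}
\def\width{\mathrm{width}}
\def\val{\mathrm{val}}
\def\code{\mathrm{code}}
\def\node{\mathrm{node}}
\def\eff{\mathrm{eff}}
\def\rank{\mathrm{rank}}
\def\bottom{\mathsf{bottom}}
\def\topnode{\mathsf{top}}
\def\NEXP{\mathsf{NEXP}}
\def\Ex{\mathop{\mathbb{E}}}

\title{A sharp threshold for approximating the number of new hypotheses in
abductive forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Abductive forgetting removes hypotheses from the explanations of a
propositional formula, minimal or not. What remains can always be represented
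by introducing new hypotheses and forgetting these instead. Their least number
has a sharp approximation threshold at $\log_2 n$, where $n$ is the number of
remembered hypotheses. It can be estimated from above with additive error
$\log_2 n+3$ in polynomial time with an oracle in the polynomial hierarchy. For
every $\epsilon>0$, telling whether four new hypotheses suffice or
$(1-\epsilon)\log_2 n$ are necessary is $\NEXP$-hard, even when at most
$\log_2 n+5$ hypotheses are forgotten from a Horn formula. The same gap
separates what some sets of explanations need locally from what they need as a
whole. Unless $\NEXP=\Sigma^p_3$, it also separates representations of
arbitrary size from those of polynomial size.
\end{abstract}

\section{Introduction}

Forgetting restricts knowledge to a part of its alphabet. Its usual form
preserves the consequences of a formula~\cite{llm}. The abductive form,
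introduced by Liberatore~\cite{lib}, preserves the explanations, and deletes
the forgotten hypotheses from each. The outcome may not be the set of
explanations of any formula, because the deleted hypotheses still constrain the
others.

\begin{example}
A drug causes a rash in the carriers of fifty variants of a gene, and a fever
in the carriers of fifty others. The variants exclude each other. A leaflet
omits genetics. It has to say that the drug explains a rash and explains a
fever, but does not explain both together. No formula over drug, rash and fever
has these explanations.
\end{example}

One remedy proposed in~\cite{lib} is to introduce new hypotheses. They have no
meaning of their own. They only record how the omitted conditions interact.

\begin{example}
The leaflet may speak of patients of type one and of type two. The types
exclude each other. The drug causes a rash in the first and a fever in the
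second. Two anonymous hypotheses replace the hundred variants.
\end{example}

The remedy never fails, since the forgotten hypotheses can be brought back under
other names. This defeats the purpose of forgetting. What matters is how few
new hypotheses are enough: their least number measures the part of the omitted
knowledge that cannot be disposed of. Whether this number is zero is a
$\Pi^p_3$-complete problem~\cite{lib}. The present article determines how
closely the number can be approximated. Logarithms are in base two, $n$ is the
number of remembered hypotheses, and $\epsilon$ is an arbitrary positive
constant.

\begin{itemize}

\item A counting argument gives a representation with at most
$\lceil\log(n+1)\rceil$ more new hypotheses than necessary. The least number can
be estimated from above with error $\log n+3$ within the polynomial hierarchy
(Theorems~\ref{width} and~\ref{membership}).

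\item The leading term of this error is optimal. Distinguishing the instances
that need at most four new hypotheses from those that need at least
$(1-\epsilon)\log n$ is $\NEXP$-hard. This holds for Horn formulae from which
at most $\log n+5$ hypotheses are forgotten (Theorem~\ref{hardness}).

\end{itemize}

The second is the main result. On its instances, either all hypotheses to
forget but four can be eliminated, or hardly any can. No polynomial-time
algorithm tells which is the case, and this does not depend on any unproved
assumption. No polynomial-space algorithm does unless $\NEXP=\mathsf{PSPACE}$.

The construction has two further consequences. Representability without new
hypotheses is characterized by conditions on at most three sets of hypotheses
at a time~\cite{lib}. Nothing similar exists for four new hypotheses: they may
suffice for every family of $2^{n^\gamma}$ sets, for a constant $\gamma>0$,
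while the whole needs $(1-\epsilon)\log n$ (Theorem~\ref{local}). Unless
$\NEXP=\Sigma^p_3$, four new hypotheses may suffice while every formula of
polynomial size needs $(1-\epsilon)\log n$ (Theorem~\ref{size}).

All explanations are considered, not only the minimal ones. Hypotheses and
manifestations are disjoint. Formulae may contain variables that are neither,
and these are not counted.

Section~\ref{section-definitions} defines the number of new hypotheses;
Section~\ref{section-algorithm} bounds it;
Section~\ref{section-hypergraphs} turns hypergraphs into sets of explanations;
Section~\ref{section-local} rules out local conditions;
Section~\ref{section-complexity} proves the threshold;
Sections~\ref{section-size} and~\ref{section-default} apply it to size and to
default logic. Earlier work is compared in Section~\ref{section-related} and
open problems are listed in Section~\ref{section-conclusions}.

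\section{Forgetting with new hypotheses}
\label{section-definitions}

The basic notions are from~\cite{lib}. An explanation $E\explain M$ is a set of
hypotheses $E$ paired with a nonempty set of manifestations $M$. A formula $F$
supports it if $F\cup E$ is consistent and entails $M$. Let $R$ be the
variables to remember. The set $\summarize(F,R)$ comprises the explanations
$E\explain M$ over $R$ such that $F$ supports $E\cup D\explain M$ for some set
$D$ of hypotheses outside $R$. The other form of forgetting in~\cite{lib},
focusing, produces the same set when minimality is not required.

From now on $I$ and $C$ are the remembered hypotheses and manifestations, and
$n=|I|\geq1$. A set $S$ of explanations over them is {\em consequentially
monotone} if $E\explain M\in S$ and $\emptyset\neq M'\subseteq M$ imply
$E\explain M'\in S$. Every result of forgetting has this property.

\begin{definition}
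Let $G$ be a formula and $H$ a set of variables disjoint from $I\cup C$. A set
$D\subseteq H$ is a {\em witness} of $E\explain M$ if $G\cup E\cup D$ is
consistent and entails $M$. The formula $G$ {\em represents} $S$ with the new
hypotheses $H$ if $S$ comprises exactly the explanations over $I$ and $C$ that
have a witness. The least $|H|$ for which some formula represents $S$ is
$\new(S)$.
\end{definition}

In other words, forgetting $H$ from $G$ gives $S$. The formula $G$ may be of
any size and may contain other variables. Its explanations that share a witness
constrain each other.

\begin{lemma}
\label{witness}
Let $G$ represent $S$. If $D$ is a witness of
$E_1\explain M_1,\ldots,E_j\explain M_j$, and also of an explanation
$E\explain M$ with $E_1\cup\cdots\cup E_j\subseteq E$, then $S$ contains
$E_1\cup\cdots\cup E_j\explain M_1\cup\cdots\cup M_j$.
\end{lemma}

\proof The set $G\cup E_1\cup\cdots\cup E_j\cup D$ is consistent because it is
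contained in $G\cup E\cup D$. It entails each $M_i$ because it contains
$G\cup E_i\cup D$.\qed

Two constructions below use $\lceil\log(n+1)\rceil$ new hypotheses as the digits
of a {\em counter}. Their weights are $1,2,4,\ldots$, and $\val(D)$ is the total
weight of those in $D$. Every number from $0$ to $n$ is the value of a set of
digits. Enlarging a set does not decrease its value.

\section{Generating a representation}
\label{section-algorithm}

A {\em maximal effect} of $E$ is a set $M$ that is maximal by containment among
those with $E\explain M\in S$. In the examples above, the drug has two.

\begin{definition}
The largest number of maximal effects of a single set $E$ is $\width(S)$. The
least $k\geq0$ such that $\binom{k}{\lfloor k/2\rfloor}\geq w$ is $\lambda(w)$.
\end{definition}

\begin{theorem}
\label{width}
Every consequentially monotone set $S$ satisfies
\[
\lambda(\width(S))\;\leq\;\new(S)\;\leq\;
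\lambda(\width(S))+\lceil\log(n+1)\rceil .
\]
The upper bound is attained by a Horn formula.
\end{theorem}

\proof Let $D$ and $D'$ be witnesses of two different maximal effects of $E$.
If $D\subseteq D'$, then $D'$ is a witness of their union, against maximality.
The witnesses therefore form an antichain. By Sperner's theorem, an antichain
of subsets of $H$ has at most $\binom{|H|}{\lfloor|H|/2\rfloor}$ elements. This
is the lower bound.

For the upper bound let $k=\lambda(\width(S))$. The new hypotheses are a counter
and a set $H_1$ of $k$ others. For each $E$, assign distinct subsets
$D_{E,M}\subseteq H_1$ of size $\lfloor k/2\rfloor$ to its maximal effects $M$.
Let $B_E$ be the set of digits of value $n-|E|$. The clauses are:

\begin{itemize}
\item $E\cup D_{E,M}\cup B_E\rightarrow m$, for every $E$, every maximal effect
$M$ of $E$ and every $m\in M$;
\item $D\rightarrow\bot$, for every $D\subseteq H_1$ with
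$|D|>\lfloor k/2\rfloor$;
\item $E\cup B\rightarrow\bot$, for every $E\subseteq I$ and every set of digits
$B$ with $|E|+\val(B)>n$.
\end{itemize}

The set $D_{E,M}\cup B_E$ is a witness of $E\explain M$, so every explanation of
$S$ has one. Conversely, let $E'\cup D$ be consistent with the formula and
contain the body $E\cup D_{E,M}\cup B_E$. Then $E\subseteq E'$ and
$|E'|\leq n-\val(D)\leq|E|$, which give $E=E'$. The clauses of the second kind
give $D\cap H_1=D_{E,M}$, which determines $M$. Whatever $E'\cup D$ entails in
$C$ is therefore within a single maximal effect of $E'$.\qed

The width looks at one set of hypotheses at a time. The counter is a crude way
of keeping different sets from interfering. The rest of the article shows that
doing substantially better is intractable.

\section{Explanations from hypergraphs}
\label{section-hypergraphs}

\begin{definition}
A {\em hypergraph of length $\ell$} has the strings of $\{0,1\}^\ell$ as its
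vertices. Each of its edges is named by a distinct string $e\in\{0,1\}^\ell$,
and is a sequence of four vertices, not necessarily distinct. Their set is
$V(e)$. The hypergraph is {\em $K$-colorable} if its vertices can be given $K$
colors so that no $V(e)$ is monochromatic.
\end{definition}

This section builds a set of explanations $S(\Gamma,K)$ from a hypergraph
$\Gamma$ of length $\ell$ and a number $K\leq2^\ell$. Witnesses play the part of
colors. Each vertex has its own explanation. The hypotheses of the vertices of
an edge do not jointly explain all their manifestations. By
Lemma~\ref{witness}, a witness shared by these vertices cannot be used for any
larger set of hypotheses. Stacking $K$ copies of the hypergraph uses up $K$
witnesses, unless it can be colored.

The difficulty is that a representation must be exact on all sets of
hypotheses, including those that contain only a part of an edge. Such a part
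may belong to many edges. Tags make it identify one.

\subsection{Tags and codes}

The strings of length $\ell$ are identified with the elements of the field
$\mathbb F$ of size $Q=2^\ell$. A {\em tag} is a vector of $\mathbb F^{22}$, and
$\langle a,a'\rangle=\sum_i a_ia'_i$. A {\em point} is a pair $(v,a)$ of a
vertex and a tag. It is a string of length $L=23\ell$.

\begin{lemma}
\label{tags}
Let $A_1,\ldots,A_4$ be sets that each contain at least a fraction $1/K$ of the
tags, and let $e\in\mathbb F$. There exist $a_j\in A_j$ such that $a_1\neq a_2$
and $\langle a_i,a_j\rangle=e$ for all $i<j$.
\end{lemma}

\proof Let $\chi$ be a nontrivial additive character of $\mathbb F$. For four
independent uniform tags, the probability of the memberships and of the six
equations is
\[
Q^{-6}\sum_{(t_{ij})\in\mathbb F^6}\Ex\Big[\prod_j1_{A_j}(a_j)
\prod_{i<j}\chi\big(t_{ij}(\langle a_i,a_j\rangle-e)\big)\Big].
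\]
The term where all $t_{ij}$ are zero is at least $K^{-4}\geq Q^{-4}$. In any
other term, choose $t_{ij}\neq0$ and fix the two tags other than $a_i$ and
$a_j$. What remains is the average of
$f(a_i)g(a_j)\chi(t_{ij}\langle a_i,a_j\rangle)$ for two functions bounded by
one. The last factor is a Hadamard matrix of order $Q^{22}$, so the average is
at most $Q^{-11}$ in absolute value (Lindsey's lemma). The probability is at
least $Q^{-6}(Q^{-4}-Q^{-5})\geq Q^{-11}$. This exceeds the probability
$Q^{-22}$ of $a_1=a_2$.\qed

Points are written as subsets of $U=\{1,\ldots,L\}^4\times\{0,1\}^4$. The code
of a string $p$ of length $t\leq L$ is
\[
\code(p)=\{(i_1,i_2,i_3,i_4,p_{i_1},p_{i_2},p_{i_3},p_{i_4})\mid
1\leq i_1,i_2,i_3,i_4\leq t\}.
\]

\begin{lemma}
\label{codes}
If $z_1,\ldots,z_4$ are points and
$\code(p)\subseteq\code(z_1)\cup\cdots\cup\code(z_4)$, then $p$ is a prefix of
some $z_j$.
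\end{lemma}

\proof Otherwise, $p$ differs from each $z_j$ at some position $i_j$. The
element of $\code(p)$ with these four positions is in no $\code(z_j)$.\qed

\subsection{The set of explanations}

The {\em nodes} are the vertices and the edges of $\Gamma$, and two more
elements $\bottom$ and $\topnode$. They are partially ordered: $\bottom$ is the
least, $\topnode$ is the greatest, and a vertex $v$ is below an edge $e$ if
$v\in V(e)$.

A set $X\subseteq U$ is {\em crowded} if, for some $t\leq L$, it contains the
codes of more than four strings of length $t$. If $X$ is crowded,
$\node(X)=\topnode$. Otherwise, let $Z$ be the set of points whose code is
contained in $X$.

\begin{itemize}
\item If $Z$ is empty, $\node(X)=\bottom$.
\item If $Z=\{(v,a)\}$, then $\node(X)=v$.
\item If $|Z|\geq2$ and an edge $e$ satisfies $v,v'\in V(e)$ and
$\langle a,a'\rangle=e$ for every two distinct points $(v,a)$ and $(v',a')$ of
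$Z$, then $\node(X)=e$.
\item In all other cases, $\node(X)=\topnode$.
\end{itemize}

This function is monotone. Indeed, let $X\subseteq X'$ and
$\node(X')\neq\topnode$. Neither set is crowded, and the points of $X$ are among
those of $X'$. The first three cases then give $\node(X)\leq\node(X')$.

For a vertex $v$, let $M_v$ be the code of the point $(v,0)$. For $v\in V(e)$,
let $Y_{e,v}$ be the union of $M_{v'}$ over $v'\in V(e)\setminus\{v\}$. By
Lemma~\ref{codes}, $M_v\not\subseteq Y_{e,v}$. Each node has from one to four
effects:
\begin{align*}
\eff(\bottom)&=\{\emptyset\}, & \eff(v)&=\{M_v\},\\
\eff(e)&=\{Y_{e,v}\mid v\in V(e)\}, & \eff(\topnode)&=\{U\}.
\end{align*}

The hypotheses $I$ are $K$ disjoint copies $I_1,\ldots,I_K$ of $U$. The
manifestations $C$ are $K$ other copies $C_1,\ldots,C_K$. Therefore,
$n=16KL^4$. The copies of $X\subseteq U$ are $I_s[X]$ and $C_s[X]$. The unions
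of the copies of $U$ of index less than $s$ are $I_{<s}$ and $C_{<s}$.

The {\em stage} of $E\subseteq I$ is the largest $s$ such that $E$ intersects
$I_s$, or $1$ if $E$ is empty. The node of $E$ is $\node(X)$, where $s$ is its
stage and $E\cap I_s=I_s[X]$.

\begin{definition}
\label{construction}
The set $S(\Gamma,K)$ contains $E\explain M$ if
$\emptyset\neq M\subseteq C_{<s}\cup C_s[Y]$, where $s$ is the stage of $E$ and
$Y$ is some effect of the node of $E$.
\end{definition}

\subsection{Colorings and witnesses}

A coloring gives a representation. The next section needs this also when only a
part of the hypergraph is colored. A formula is {\em correct on} a family
$\mathcal E$ of subsets of $I$ if, for all $E\in\mathcal E$ and all $M$, the
explanation $E\explain M$ has a witness exactly when it is in $S(\Gamma,K)$.

\begin{lemma}
\label{colorable}
Let $W$ be a set of vertices that contains $v$ whenever $v$ is the node of a
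member of $\mathcal E$, and $V(e)$ whenever $e$ is. Let $W$ have a coloring with
four colors in which no $V(e)\subseteq W$ is monochromatic. Then a Horn formula
with four new hypotheses is correct on $\mathcal E$. In particular,
$\new(S(\Gamma,K))\leq4$ if $\Gamma$ is $4$-colorable.
\end{lemma}

\proof Let $c:W\rightarrow\{1,2,3,4\}$ be the coloring. For each edge $e$ with
$V(e)\subseteq W$ and each color $i$, a vertex $v(e,i)\in V(e)$ is chosen so
that its color is not $i$, and so that every vertex of $V(e)$ is chosen for some
$i$.

This is possible by Hall's theorem. Each vertex allows the three colors other
than its own. If $V(e)$ has four vertices, they together allow all four colors
because they are not monochromatic. The vertices can therefore be matched to
distinct allowed colors. An unmatched color $i$ takes any vertex of $V(e)$ whose
color is not $i$.

For each color $i$, define a subset of $U$ for the nodes of $\mathcal E$:
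\[
Y_i(\bottom)=\emptyset,\quad
Y_i(v)=\begin{cases}M_v&\text{if }c(v)=i\\ \emptyset&\text{otherwise,}\end{cases}
\quad Y_i(e)=Y_{e,v(e,i)},\quad Y_i(\topnode)=U.
\]
Each $Y_i$ is monotone: if $v\in V(e)$ has color $i$, then $v\neq v(e,i)$, and
$M_v\subseteq Y_i(e)$ follows. At every node, each $Y_i$ is contained in an
effect, and each effect equals some $Y_i$.

For $E\in\mathcal E$ of stage $s$ and node $x$, let
$\varphi_i(E)=C_{<s}\cup C_s[Y_i(x)]$. If $E\subseteq E'$ are both in
$\mathcal E$, then $\varphi_i(E)\subseteq\varphi_i(E')$. When their stages are
equal, this follows from the monotony of $\node$ and $Y_i$. When the stage of
$E'$ is larger, $\varphi_i(E')$ contains all of $C_1\cup\cdots\cup C_s$.

The new hypotheses are $d_1,\ldots,d_4$, and the formula is
\[
\{E\cup\{d_i\}\rightarrow m\mid E\in\mathcal E,\ 1\leq i\leq4,\ m\in\varphi_i(E)\}
\cup\{d_id_j\rightarrow\bot\mid i\neq j\}.
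\]
No manifestation is entailed without a new hypothesis, and two of them are
inconsistent. For $E\in\mathcal E$, the set $E\cup\{d_i\}$ is consistent with
the formula and entails exactly the manifestations $\varphi_i(E)$, because
$\varphi_i$ is monotone. The nonempty subsets of the four sets $\varphi_i(E)$
are those required by Definition~\ref{construction}.\qed

Without a coloring, every stage uses up a witness.

\begin{lemma}
\label{uncolorable}
If $\Gamma$ is not $K$-colorable, then $\new(S(\Gamma,K))\geq\log K$.
\end{lemma}

\proof Assume that a formula represents $S(\Gamma,K)$ with a set $H$ of new
hypotheses that has fewer than $K$ subsets. Fix a stage $s$. For a point
$z=(v,a)$, the set $\code(z)$ has node $v$ by Lemma~\ref{codes}. Therefore,
$S(\Gamma,K)$ contains
\begin{equation}
\label{point-explanation}
I_{<s}\cup I_s[\code(z)]\explain C_s[M_v].
\end{equation}
Choose a witness of it for every point. Color each vertex $v$ with a witness
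that is chosen for the largest number of points $(v,a)$. This number is at least
a fraction $1/K$ of the tags.

Since $\Gamma$ is not $K$-colorable, the vertices $v_1,\ldots,v_4$ of some edge
$e$ have the same color $D_s$. Lemma~\ref{tags} provides four points
$z_j=(v_j,a_j)$, not all equal, whose chosen witness is $D_s$ and whose tags
satisfy $\langle a_i,a_j\rangle=e$ for $i<j$. Let $X$ be the union of their
codes. By Lemma~\ref{codes}, $X$ is not crowded and its points are exactly the
$z_j$. Its node is $e$. No effect of $e$ contains all four sets $M_{v_j}$. As a
result,
\[
I_{<s}\cup I_s[X]\explain C_s[M_{v_1}\cup\cdots\cup M_{v_4}]
\]
is not in $S(\Gamma,K)$. By Lemma~\ref{witness}, $D_s$ is not a witness of any
explanation whose hypotheses contain $I_{<s}\cup I_s[X]$.

For $s'>s$, the set $D_{s'}$ is a witness of an explanation of the
form~(\ref{point-explanation}) of stage $s'$. Its hypotheses contain all of
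$I_{<s}\cup I_s$. Hence $D_{s'}\neq D_s$. The sets $D_1,\ldots,D_K$ are $K$
distinct subsets of $H$, a contradiction.\qed

\section{Local conditions}
\label{section-local}

A consequentially monotone set $S$ has $\new(S)=0$ exactly when it satisfies the
conjunctive and the overreaching monotony conditions~\cite{lib}. A violation of
either involves at most three sets of hypotheses. The need for many new
hypotheses may instead be invisible on exponentially many sets.

\begin{theorem}
\label{local}
For every $\epsilon>0$ there exist $\gamma>0$ and, for infinitely many $n$, a
consequentially monotone set $S$ over $n$ hypotheses such that:
\begin{enumerate}
\item $\new(S)\geq(1-\epsilon)\log n$;
\item for every family $\mathcal E$ of at most $2^{n^\gamma}$ sets of
hypotheses, some Horn formula with four new hypotheses is correct on
$\mathcal E$.
\end{enumerate}
\end{theorem}

\proof The hypergraph is a random graph, as in an argument of
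Erd\H{o}s~\cite{erdos}. Fix an integer $a\geq1$ with $a/(a+5)\geq1-\epsilon$.
For large $\ell$, let $K=\ell^a$ and $N=2^{\lfloor\ell/2\rfloor}$. Draw $4NK^2$
independent uniform pairs of distinct vertices out of $N$.

In any coloring with $K$ colors, at least a fraction $1/(2K)$ of all pairs are
monochromatic. The graph is therefore $K$-colorable with probability at most
$K^N\exp(-2NK)$, which tends to zero. The probability that some $j$ vertices
span $2j$ of the drawn pairs is at most
\[
\binom Nj\binom{4NK^2}{2j}\left(\frac jN\right)^{4j}
\leq\left(\frac{81K^4j}{N}\right)^j.
\]
The sum over $1\leq j\leq j_0=N/(400K^4)$ is less than $1/2$. Some outcome is
thus not $K$-colorable, while each of its nonempty subgraphs with at most $j_0$
vertices has a vertex of degree at most three. These subgraphs are
$4$-colorable.

Write each pair $\{v,v'\}$ as the edge $(v,v,v',v')$. There are at most $2^\ell$
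of them, so the result is a hypergraph $\Gamma$ of length $\ell$. Let
$S=S(\Gamma,K)$. Since $n=16K(23\ell)^4\leq\ell^{a+5}$ for large $\ell$,
Lemma~\ref{uncolorable} gives the first claim.

Let $\gamma=1/(2a+10)$. A family of at most $2^{n^\gamma}\leq2^{\sqrt\ell}$ sets
involves at most $2\cdot2^{\sqrt\ell}\leq j_0$ vertices. Lemma~\ref{colorable}
gives the second claim.\qed

\section{Complexity}
\label{section-complexity}

An instance is a formula $F$ with its hypotheses and manifestations, and the set
$R$ of the variables to remember. The number to approximate is
$\new(\summarize(F,R))$, shortened to $\new(F,R)$.

\subsection{Approximation within the polynomial hierarchy}

\begin{theorem}
\label{membership}
A number between $\new(F,R)$ and $\new(F,R)+\log n+3$ can be computed in
polynomial time with an oracle from a fixed level of the polynomial hierarchy.
\end{theorem}

\proof Let $S=\summarize(F,R)$. Membership in $S$ is in $\Sigma^p_2$. A set $M$
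is a maximal effect of $E$ if $E\explain M$ is in $S$ and no addition of a single
manifestation keeps it there. This is checked in polynomial time with a
$\Sigma^p_2$ oracle.

Stockmeyer~\cite{stock} proved that the solutions of a polynomial-time predicate
can be counted within a factor of two in polynomial time with a $\Sigma^p_2$
oracle, and his proof relativizes. An oracle from a fixed level of the hierarchy
thus allows computing, from $E$, a number between the count of its maximal
effects and twice that count. The maximum $w$ of these numbers over all $E$ is
found by binary search with an oracle one level higher.

This maximum satisfies $\width(S)\leq w\leq2\,\width(S)$. Increasing $k$ by two
at least doubles $\binom k{\lfloor k/2\rfloor}$, so
$\lambda(w)\leq\lambda(\width(S))+2$. The output is
$\lambda(w)+\lceil\log(n+1)\rceil$. The claim follows from Theorem~\ref{width}
and $\lceil\log(n+1)\rceil\leq\log n+1$.\qed

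\subsection{Hardness of succinct coloring}

The set $S(\Gamma,K)$ has $16K(23\ell)^4$ hypotheses. For $\log K$ to be close to
$\log n$, the number of colors $K$ has to be an arbitrarily large power of
$\ell$. Hardness results of this strength are known for explicit
hypergraphs~\cite{ghhsv}. What is needed here is one for hypergraphs of
exponential size whose edges are computed from their names. It is proved in
full, using the four-query test of Guruswami, Harsha, H{\aa}stad, Srinivasan and
Varma~\cite{ghhsv}. Two published results are assumed.

The first is $\NEXP=\mathsf{PCP}(\mathrm{poly},O(1))$
\cite{bfl,almss}; see also \cite[Chapter~11]{ab}. It takes the following form
when each decision of the verifier is written as a constant number of clauses.

\begin{fact}
\label{pcp}
For every language $\mathcal L\in\NEXP$ there exist $\eta>0$, a polynomial $p$
and a polynomial-time algorithm that maps $x$ and $i\in\{0,1\}^{p(|x|)}$ to a
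clause on three distinct variables, named by strings of length $p(|x|)$. If
$x\in\mathcal L$, these clauses are jointly satisfiable. Otherwise, every
assignment falsifies at least a fraction $\eta$ of them.
\end{fact}

The second is the parallel repetition theorem of Raz~\cite{raz}.

\begin{fact}
\label{repetition}
If a two-prover one-round game has answers of bounded length and value at most
$1-\eta'$, its $r$-fold parallel repetition has value at most $2^{-\kappa r}$.
The constant $\kappa>0$ only depends on $\eta'>0$ and on the bound on the
length.
\end{fact}

Let $P_j$ be the space of the functions $\{0,1\}^m\rightarrow\mathbb F_2$ given
by polynomials of degree at most $j$. Fix $d\geq1$ and $b=3(d+2)$. The {\em
rank} of a linear functional $\beta$ on $P_{b+2d}$ is the rank of the bilinear
form $(g,h)\mapsto\beta(gh)$ on $P_d\times P_{b+d}$. The next lemma takes the
place of the theorem of Dinur and Guruswami~\cite{dg} used in~\cite{ghhsv}.

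\begin{lemma}
\label{rank}
If $\rank(\beta)<2^d$, there is a set $T(\beta)\subseteq\{0,1\}^m$ of fewer than
$2^d$ points such that $\beta(f)=\sum_{z\in T(\beta)}f(z)$ for every $f\in P_b$.
\end{lemma}

\proof Let $N$ comprise the $f\in P_b$ such that $\beta(fg)=0$ for all
$g\in P_{d-1}$. The quotient $A=P_b/N$ has dimension at most
$\rank(\beta)<2^d$. The functional $\beta$ vanishes on $N$, and is therefore
defined on $A$. The product of the variables in $J$ is written $x^J$.

\smallskip
{\em First step: $f\in N$ implies $\beta(fg)=0$ for all $g\in P_d$.} Otherwise,
$\beta(fx^J)=1$ for some $J$ of size $d$. For $c\in\{0,1\}^J$, let $1_c$ be the
indicator of the points that agree with $c$. It equals $x^J$ plus terms of lower
degree, so $\beta(f1_c)=1$. The matrix with entries $\beta(1_c\cdot f1_{c'})$ is
then the identity of order $2^d$. This contradicts the bound on the rank.

A consequence is that $f\in N\cap P_{b-1}$ implies $x_if\in N$. By iteration,
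multiplying an element of $N$ by a monomial gives an element of $N$ if their
degrees add up to at most $b$.

\smallskip
{\em Second step: $P_b=P_{d-1}+N$.} Let $|J|=d$. The $2^d$ monomials that divide
$x^J$ are linearly dependent in $A$. Some nonzero sum $f$ of them is in $N$. Let
$x^{J'}$ be a monomial of $f$ of the largest degree. The product
$x^{J\setminus J'}f$ is in $N$, and equals $x^J$ plus terms of lower degree.
Multiplying by further variables shows that every monomial of degree between
$d$ and $b$ is congruent modulo $N$ to a polynomial of lower degree. The claim
follows by induction.

\smallskip
{\em Third step.} By the previous two, $X_i[f]=[x_if]$ for $f\in P_{b-1}$
defines a linear operator on all of $A$. These operators commute and are
idempotent, as is seen on representatives in $P_{d-1}$. Therefore, $A$ is the
direct sum of their joint eigenspaces $A_z$, where $z\in\{0,1\}^m$ lists the
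eigenvalues. Fewer than $2^d$ of these spaces are nonzero. Write
$[1]=\sum_za_z$ with $a_z\in A_z$. Every $f\in P_b$ satisfies
\[
[f]=f(X_1,\ldots,X_m)[1]=\sum_zf(z)a_z.
\]
The set $T(\beta)=\{z\mid\beta(a_z)=1\}$ is as required.\qed

\begin{lemma}
\label{coloring}
For every $\mathcal L\in\NEXP$ there is an integer $c$ such that the following
holds for every integer $a\geq1$. Every sufficiently long string $x$ has a
hypergraph $\Gamma_x$ of length $|x|^c$ such that:
\begin{enumerate}
\item given $x$ and $e$, it is decided in polynomial time whether $e$ is an
edge, and if so its vertices are computed;
\item if $x\in\mathcal L$, then $\Gamma_x$ is $4$-colorable;
\item if $x\notin\mathcal L$, then $\Gamma_x$ is not $|x|^a$-colorable.
\end{enumerate}
\end{lemma}

\proof Let $K=|x|^a$, and let $d$ be the least integer with
$2^d\geq4\log K+1$.

\smallskip
{\em The game.} A verifier chooses $r$ independent uniform clauses of
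Fact~\ref{pcp}, and a uniform variable of each. The first prover receives the
sequence $u$ of the indices of the clauses, the second the sequence $q$ of the
variables. Such $u$ and $q$ are called adjacent.

The first prover answers $m=3r$ bits, three for each clause. They are read as an
assignment to its variables, with the first bit flipped if they falsify it. This
determines values for the variables of $q$, given by a map
$\pi_{u,q}:\{0,1\}^m\rightarrow\{0,1\}^r$. Each output bit depends on three
input bits. The second prover answers $r$ bits. The provers win if $\pi_{u,q}$
maps the first answer to the second.

If $x\in\mathcal L$, they can always win. Otherwise, the value is at most
$1-\eta/3$ for $r=1$, and at most $2^{-\kappa r}$ in general by
Fact~\ref{repetition}. Choose $r=O(\log K)$ so that
\begin{equation}
\label{error}
2^{-\kappa r}<K^{-4}\,2^{-2d-3}.
\end{equation}

\smallskip
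{\em The hypergraph.} Let $P=P_{b+2d}$. Let $P'$ be the space of the polynomials
of degree at most $d+2$ in $r$ variables. If $f\in P'$, then
$f\circ\pi_{u,q}\in P_b$.

The vertices are the triples $(u,p_1,p_2)$ with $p_1,p_2\in P$. An edge is named
by the following data: a question $q$; two questions $u$ and $u'$ adjacent to
it, with maps $\pi=\pi_{u,q}$ and $\pi'=\pi_{u',q}$; and polynomials
\[
f\in P',\qquad g,g'\in P_d,\qquad h_1,h_2,h'_1,h'_2\in P_{b+d},\qquad
p_1,p_2,p'_1,p'_2\in P.
\]
Its four vertices are
\begin{align*}
&(u,\ p_1,\ p_2),&
&(u,\ p_1+1+f\circ\pi+gh_1,\ \ p_2+1+f\circ\pi+(1+g)h_2),\\
&(u',\ p'_1,\ p'_2),&
&(u',\ p'_1+f\circ\pi'+g'h'_1,\ \ p'_2+f\circ\pi'+(1+g')h'_2).
\end{align*}

Each polynomial has at most $(3r+1)^{b+2d}=2^{O((\log\log K)^2)}$ coefficients,
which is less than $|x|$ for long $x$. Each question has $rp(|x|)$ bits.
Vertices and edges can therefore be named by strings of length $|x|^c$, where
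$c$ only depends on $p$. Unused strings are isolated vertices and are not edges.
The polynomials have $O(\log|x|)$ variables, so that all operations on them take
polynomial time. This proves the first claim.

\smallskip
{\em The case $x\in\mathcal L$.} Let $z_u$ and $z_q$ be answers that always win.
Color $(u,p_1,p_2)$ with $(p_1(z_u),p_2(z_u))$. Consider an edge with
$f(z_q)=0$. Its first two vertices differ in the first bit of their color if
$g(z_u)=0$, and in the second bit otherwise. If $f(z_q)=1$, its last two
vertices differ in the same way. No edge is monochromatic.

\smallskip
{\em The case $x\notin\mathcal L$.} Assume a coloring with $K$ colors and no
monochromatic edge. Some color contains at least a fraction $1/K$ of the triples
$(u,p_1,p_2)$. Let $A_u:P^2\rightarrow\{0,1\}$ be its indicator at $u$. The
Fourier coefficients $\hat A_u(\alpha)$ are indexed by the pairs
$\alpha=(\alpha_1,\alpha_2)$ of linear functionals on $P$. They satisfy
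$\sum_\alpha\hat A_u(\alpha)^2\leq1$ and $\Ex_u\hat A_u(0)\geq1/K$. Let
$\bar\alpha=\alpha_1+\alpha_2$, and
\[
\tau(\alpha)=\Pr_{g\in P_d}\big[\alpha_1(gh)=\alpha_2((1+g)h)=0
\text{ for all }h\in P_{b+d}\big].
\]
Both $g$ and $1+g$ are uniform in $P_d$. Hence
$\tau(\alpha)\leq2^{-\rank(\alpha_i)}$ for $i=1,2$. Also $\tau(0)=1$.

Choose a random edge: $q$ is distributed as in the game, $u$ and $u'$ are
independent and distributed as in the game given $q$, and the polynomials are
uniform. The probability that its four vertices have the chosen color is zero.
It is now computed in another way.

For any shifts $s_1,s_2\in P$, the average of
$A_u(p_1,p_2)A_u(p_1+s_1,p_2+s_2)$ is
$\sum_\alpha\hat A_u(\alpha)^2(-1)^{\alpha_1(s_1)+\alpha_2(s_2)}$. Averaging
over $g,h_1,h_2$ produces the factor $\tau(\alpha)$. The same applies to $u'$,
with a pair $\alpha'$. Averaging over $f$ cancels a term unless $\alpha$ and
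$\alpha'$ {\em match}, which means
$\bar\alpha(f\circ\pi)=\bar\alpha'(f\circ\pi')$ for all $f\in P'$. The result is
\[
0=\Ex_{q,u,u'}\ \sum_{\alpha,\alpha'\text{ match}}
(-1)^{\bar\alpha(1)}\,\hat A_u(\alpha)^2\,\hat A_{u'}(\alpha')^2\,
\tau(\alpha)\,\tau(\alpha').
\]
The term $\alpha=\alpha'=0$ contributes
$\Ex_q\big(\Ex_{u\mid q}\hat A_u(0)^2\big)^2\geq K^{-4}$ by convexity. The other
terms with $\bar\alpha(1)=0$ are not negative. The terms where one of the four
functionals has rank at least $2^d$ have total absolute value at most
$2^{-2^d}\leq K^{-4}/2$.

Call $(\alpha,\alpha')$ {\em good} if the two match, $\bar\alpha(1)=1$, and all
four ranks are less than $2^d$. The above proves
\begin{equation}
\label{good}
\Ex_{q,u,u'}\ \sum_{(\alpha,\alpha')\text{ good}}
\hat A_u(\alpha)^2\,\hat A_{u'}(\alpha')^2\geq K^{-4}/2.
\end{equation}

When both ranks of $\alpha$ are less than $2^d$, let $T_\alpha$ be the symmetric
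difference of the sets $T(\alpha_1)$ and $T(\alpha_2)$ of Lemma~\ref{rank}. It
has fewer than $2^{d+1}$ points, and $\bar\alpha$ is the sum over it on $P_b$.

For a good pair, $\pi(T_\alpha)$ and $\pi'(T_{\alpha'})$ intersect. Indeed,
$|T_\alpha|$ is odd because $\bar\alpha(1)=1$. Some $y\in\{0,1\}^r$ has an odd
number of preimages in $T_\alpha$. Take the product of $d+2$ independent uniform
affine functions that are $1$ at $y$. It is $1$ at any given other point with
probability $2^{-d-2}$. The set $\pi(T_\alpha)\cup\pi'(T_{\alpha'})$ has fewer
than $2^{d+2}$ points. Some $f\in P'$ is therefore $1$ at $y$ and $0$ on the
rest of this set. It satisfies $\bar\alpha(f\circ\pi)=1$. By matching,
$\bar\alpha'(f\circ\pi')=1$, which requires $y\in\pi'(T_{\alpha'})$.

This gives a strategy for the game. The first prover draws $\alpha$ with
probability $\hat A_u(\alpha)^2$ and answers a uniform element of $T_\alpha$.
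The second draws $u'$ given $q$, then $\alpha'$ with probability
$\hat A_{u'}(\alpha')^2$, and answers the image under $\pi'$ of a uniform element
of $T_{\alpha'}$. They answer arbitrarily when nothing is drawn or the set is
undefined or empty. On a good pair they win with probability at least
$2^{-2d-2}$. By~(\ref{good}), they win with probability at least
$K^{-4}2^{-2d-3}$. This contradicts~(\ref{error}).\qed

\subsection{Hardness of forgetting}

The set $S(\Gamma,K)$ has yet to be obtained by forgetting from a short formula.

\begin{lemma}
\label{horn}
Let $\psi_1,\ldots,\psi_4:2^I\rightarrow2^C$ be given by Boolean circuits. Let
$S$ contain $E\explain M$ if $\emptyset\neq M\subseteq\psi_j(E)$ for some $j$. A
Horn formula that represents $S$ with $4+\lceil\log(n+1)\rceil$ new hypotheses
can be built in polynomial time.
\end{lemma}

\proof The new hypotheses are a counter and $d_1,\ldots,d_4$. Push all negations
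of the circuits to the inputs, at most doubling their size. Replace each negated
input $\neg h$, for $h\in I$, with the test
\[
|E\setminus\{h\}|+\val(D)\geq n.
\]
Add a further test $|E|+\val(D)>n$. These are thresholds with positive weights
of at most $n$, and have monotone circuits of polynomial size. The whole is a
monotone circuit in $E$ and $D$. Translate it into definite clauses, with a
variable for each gate. Let the further test imply $\bot$. Let $d_j$ and the
output for $m\in\psi_j(E)$ together imply $m$. Add $d_id_j\rightarrow\bot$ for
$i\neq j$.

The formula is consistent with $E\cup D$ exactly when $|E|+\val(D)\leq n$ and
$D$ contains at most one $d_j$. Without any $d_j$, no manifestation is then
entailed. Let $d_j\in D$. If $|E|+\val(D)=n$, every test for $\neg h$ has the
right value, and the entailed manifestations are $\psi_j(E)$. If
$|E|+\val(D)<n$, all these tests are false. By monotony, the entailed
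manifestations are a subset of $\psi_j(E)$.\qed

\begin{theorem}
\label{hardness}
For every $\epsilon>0$, it is $\NEXP$-hard under polynomial-time many-one
reductions to distinguish between:
\begin{itemize}
\item $\summarize(F,R)$ is represented by a Horn formula with four new
hypotheses;
\item every formula that represents $\summarize(F,R)$ has at least
$(1-\epsilon)\log n$ new hypotheses.
\end{itemize}
This holds even if $F$ is Horn, at most $\log n+5$ hypotheses are forgotten, and
all manifestations are remembered.
\end{theorem}

\proof Let $\mathcal L\in\NEXP$, and let $c$ be as in Lemma~\ref{coloring}.
Choose $a\geq1$ with $a/(a+4c+1)\geq1-\epsilon$. The finitely many short strings
are handled by a table. For a long string $x$, let $\ell=|x|^c$, $K=|x|^a$ and
$S=S(\Gamma_x,K)$. Then $K\leq2^\ell$, and
\[
n=16K(23\ell)^4\leq|x|^{a+4c+1}.
\]
As a result, $\log K\geq(1-\epsilon)\log n$. If $x\in\mathcal L$, the first case
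holds for $S$ by Lemma~\ref{colorable}. If not, the second holds by
Lemma~\ref{uncolorable}.

The node of a set $X\subseteq U$ is computed in polynomial time. If $X$ contains
the code of a string, it contains the codes of its prefixes. Such strings are
generated by increasing length, stopping if more than four of the same length
are found. This either proves $X$ crowded or lists its points. The only
candidate edge is the inner product of two tags, and is checked by the first
claim of Lemma~\ref{coloring}. The field $\mathbb F$ is constructed in
polynomial time~\cite{shoup}.

The sets $C_{<s}\cup C_s[Y]$ of Definition~\ref{construction} are therefore
computed from $E$ in polynomial time. Listed with repetitions, they are four
functions $\psi_1,\ldots,\psi_4$. Lemma~\ref{horn} turns their circuits into a
Horn formula $F$ with $\summarize(F,I\cup C)=S$. Its forgotten hypotheses are
$4+\lceil\log(n+1)\rceil\leq\log n+5$.\qed

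\subsection{The threshold}

An estimate with error $t$ is a number between $\new(F,R)$ and $\new(F,R)+t$.

\begin{theorem}
\label{threshold}
An estimate with error $\log n+3$ is computable in polynomial time with an
oracle in the polynomial hierarchy. For every $\epsilon>0$, computing an
estimate with error $(1-\epsilon)\log n$ is $\NEXP$-hard, even for Horn
formulae. So is approximating $\new(F,R)$ within a factor $o(\log n)$.
\end{theorem}

\proof The first claim is Theorem~\ref{membership}. For the others, apply
Theorem~\ref{hardness} with $\epsilon/2$, assuming $\epsilon<1$. In its first
case, the output is at most $4+(1-\epsilon)\log n$, or is $o(\log n)$. In its
second, the output is at least $(1-\epsilon/2)\log n$. The two are told apart
when $n$ is large.\qed

Since $\mathsf P\neq\NEXP$ by the time hierarchy theorem, no polynomial-time
algorithm achieves either approximation.

\section{Size}
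\label{section-size}

The formula of Lemma~\ref{horn} is short and has $\log n+O(1)$ new hypotheses.
The formula of Lemma~\ref{colorable} has four and is exponentially long. Under a
complexity assumption, the two advantages cannot be combined, not even in part.

\begin{theorem}
\label{size}
Assume $\NEXP\neq\Sigma^p_3$. For every $\epsilon>0$ and every polynomial $p$
there are instances with arbitrarily large $n$ such that: $F$ is Horn; at most
$\log n+5$ hypotheses are forgotten; $\new(F,R)\leq4$; and every formula of size
at most $p(|F|)$ that represents $\summarize(F,R)$ has at least
$(1-\epsilon)\log n$ new hypotheses.
\end{theorem}

\proof Suppose the claim false for some $\epsilon$ and $p$. Let
$\mathcal L\in\NEXP$, and consider the reduction of Theorem~\ref{hardness}. For
long $x$, membership in $\mathcal L$ is then equivalent to the existence of a
formula $G$ of size at most $p(|F|)$ that represents $S$ with fewer than
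$(1-\epsilon)\log n$ new hypotheses.

Such a formula is guessed. For all $E$ and $M$, it is checked that
$E\explain M$ is in $S$ if and only if it has a witness. Membership in this $S$
takes polynomial time. There are at most $n$ possible witnesses, so the other
side takes polynomial time with an $\mathsf{NP}$ oracle. This places
$\mathcal L$ in $\Sigma^p_3$, against the assumption.\qed

\section{Default logic}
\label{section-default}

The second remedy proposed in~\cite{lib} is default logic. A theory
$\langle\Delta,W\rangle$ supports $E\explain M$ if $M$ holds in a consistent
extension of $\langle\Delta,W\cup E\rangle$. Poole's defaults~\cite{poole} have
the form $\frac{:A}{A}$. If the theory may use variables outside $I\cup C$,
counting them is the same as counting new hypotheses.

\begin{theorem}
\label{defaults}
The least number of Poole defaults in a theory that supports exactly $S$, with
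arbitrary additional variables allowed, is $\new(S)$.
\end{theorem}

\proof Let the defaults be $\frac{:A_i}{A_i}$ for $1\leq i\leq k$. The
consistent extensions are generated by $W\cup E$ and a maximal set of formulae
$A_i$ consistent with it~\cite{poole}. Therefore, $E\explain M$ is supported
exactly when some set of formulae $A_i$ is consistent with $W\cup E$ and entails
$M$ together with it. This is the same as having a witness in
$W\cup\{h_i\rightarrow A_i\mid1\leq i\leq k\}$ with new hypotheses
$h_1,\ldots,h_k$. Conversely, a formula $G$ with new hypotheses $H$ becomes the
theory with background $G$ and a default $\frac{:h}{h}$ for each $h\in H$.\qed

The threshold of Theorem~\ref{threshold} therefore also holds for the number of
such defaults needed to express forgetting.

\section{Related work}
\label{section-related}

The closest work is Liberatore's~\cite{lib}. It defines abductive forgetting and
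settles the case of no new hypothesis. It proposes introducing new ones, shows
that one may replace arbitrarily many, and proves that one cannot violate the
conjunctive condition. It gives no general method for minimizing or
approximating their number. Lemma~\ref{witness} merges its two conditions and
applies them to a fixed witness.

New variables also appear in consequential forgetting, where they are never
necessary but may shorten the result~\cite{common}. The size of that result is
studied in~\cite{ghosts}. Answer set programming is closer to abduction in this
respect: forgetting under strong persistence may be impossible~\cite{gkl}, and
auxiliary atoms may be indispensable~\cite{aguado}.

That succinct versions of $\mathsf{NP}$-complete problems are typically
$\NEXP$-complete is due to Papadimitriou and Yannakakis~\cite{py}. Their result
concerns exact problems and provides no gap.

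The hypergraph of Lemma~\ref{coloring} and the outline of its Fourier analysis
are those of Guruswami et al.~\cite{ghhsv}, with different degrees. They build
on the noise introduced by Dinur and Guruswami~\cite{dg}. Khot and
Saket~\cite{ks} also decode Fourier coefficients of low rank. The proof of
Lemma~\ref{rank} follows the pattern of the flat extension theorems for moment
matrices~\cite{cf}. Nothing new is claimed about coloring explicit hypergraphs.
The contribution is the passage from colorings to exact representations of
explanations, which loses only a lower-order term against Theorem~\ref{width}.

The codes of Lemma~\ref{codes} are superimposed codes in the sense of Kautz and
Singleton~\cite{kautz}. Replacing negations with thresholds once the number of
true inputs is known is Berkowitz's idea~\cite{berk}. The cost
$\lceil\log(n+1)\rceil$ of the counter parallels Markov's bound on the number of
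negations in a circuit~\cite{markov}.

\section{Conclusions}
\label{section-conclusions}

The need for new hypotheses has two sources. One is that a single set of
hypotheses may have many incompatible effects. This can be measured within the
polynomial hierarchy. The other is the interference between different sets. It
never costs more than $\lceil\log(n+1)\rceil$ hypotheses, and deciding whether
almost all or almost none of this cost is due is $\NEXP$-hard. An algorithm for
forgetting can pay it in full and be within a logarithm of the optimum. It
cannot efficiently guarantee to save even a fixed fraction of that logarithm.

Some problems remain.

The gap is proved starting from four new hypotheses. The same construction would
start from three if Lemma~\ref{coloring} held for $3$-colorable hypergraphs with
edges of three vertices. For such edges, recent hardness results reach a number
of colors that is some fixed power of the logarithm of the number of
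vertices~\cite{bkr}, while arbitrarily large powers are needed here.

The reduction uses as many manifestations as hypotheses. The threshold may be
lower when the manifestations are few.

Minimal explanations are not covered. A formula then has to reproduce only some
of its explanations, and Lemma~\ref{witness} no longer applies as it stands.

\end{document}
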